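\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{url,enumitem,cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rk}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HS}[1]{\Vert #1\Vert_{HS}}
\newcommand{\nn}[1]{\Vert #1\Vert_{\circ}}
\allowdisplaybreaks[4]

\title[Concentration of non-Hermitian spectra]
{Concentration of the eigenvalue distribution of non-Hermitian
random matrices with dependent entries}
\author{Claude}
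\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 60E15, 31A15}
\keywords{non-Hermitian random matrices, empirical spectral distribution,
concentration of measure, logarithmic potential}

\begin{document}

\begin{abstract}
Polaczyk proved that, under a Lindeberg-type condition, the spectral
distribution of a Hermitian random matrix made of independent blocks of
$o(n^2)$ entries concentrates around its mean. We ask when the same is true
for the complex eigenvalues of a non-Hermitian matrix.

Let $Z_1,Z_2,\ldots$ be independent copies of a bounded non-constant random
variable $Z$. Consider $n\times n$ matrices $X_n$ with entries
$a_{ij}+b_{ij}Z_{I(i,j)}$, where the coefficients are uniformly bounded and
each copy is used at most $d_n=o(n^2)$ times. We prove that the eigenvalue
distribution of $X_n/\sqrt n$ concentrates for all such sequences if and only
if the logarithmic potentials of probability measures, evaluated at $Z$,
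satisfy uniformly Feller's condition for the weak law of large numbers. The
condition holds if $Z$ has a bounded density on the line or in the plane. It
fails if $Z$ has an atom, and also for some absolutely continuous laws.

For log-concave matrices with bounded second moments and independent blocks of
at most $d$ entries, we show that smooth compactly supported linear statistics
have variance $O(1/\log^2(2+n^2/d))$, and that this order is optimal. No
estimate of the smallest singular value is used.
\end{abstract}

\maketitle

\addtocontents{toc}{\protect\setcounter{tocdepth}{1}}
\tableofcontents

\section{Introduction}

Let $M_n$ be the space of complex $n\times n$ matrices and let $\HS{\cdot}$ be
the Hilbert--Schmidt norm. The empirical spectral distribution (ESD) of a
matrix $Y\in M_n$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ is the
probability measure on $\C$ given by
\[
 L_n^Y:=\frac1n\sum_{i=1}^n\delta_{\lambda_i}.
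\]
For random matrices $X_n\in M_n$ we write $L_n=L_n^{X_n/\sqrt n}$, and we let
$\E L_n$ be the mean of this random measure. We say that \emph{the ESD of
$(X_n)$ concentrates} if $\dist(L_n,\E L_n)\to0$ in probability for every
metric $\dist$ which metrizes weak convergence.

For Hermitian matrices, concentration requires very little independence.
Following Guionnet and Zeitouni \cite{GZ} and Kemp and Zimmermann \cite{KZ},
Polaczyk \cite{Pol} showed that under a Lindeberg-type condition it suffices
that the entries split into independent blocks of size $o(n^2)$. Nothing has to
be known about the limit. He obtained the same for the singular values of
non-Hermitian matrices. In this paper we study their eigenvalues.

The Hermitian proofs rest on the Lipschitz dependence of the spectrum on the
matrix, which is lost here. The usual way to show that a non-Hermitian ESD
concentrates is to identify its limit, with the help of lower bounds on the
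small singular values of $X_n/\sqrt n-z$ (see \cite{TV,BC}, and
\cite{AC,NO,AK} for dependent entries). Alternatively, if the entries have
densities and the matrix splits into $O(n)$ independent pieces of small rank,
such as rows, one can resample these pieces inside the log-determinant (see
\cite{Han,HS} for recent arguments of this kind). A general matrix with
independent blocks has no such structure. Moreover, its random part may be very
degenerate and its mean may be far from normal.

We prove that the threshold $o(n^2)$ nevertheless survives in two settings,
under the normalization $\E\HS{X_n}^2=O(n^2)$. The first is that of patterned
matrices built from i.i.d.\ bounded variables. There the answer depends on the
law of the variables, and we determine exactly which laws give concentration
for every pattern. The second is that of log-concave matrices, for which we
find the optimal rate. As in \cite{Pol}, we do not study the convergence of
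$\E L_n$.

The results are stated in Section~\ref{S:Main}. In Section~\ref{S:Examples} we
give examples, including Toeplitz, band and correlated Gaussian matrices.
Section~\ref{S:Aux} collects the tools, and Section~\ref{S:Proofs} contains the
proofs.

\section{Main results}\label{S:Main}

We use the block structure of \cite{Pol}, together with a variant in which a
block is measured by its variance.

\begin{defn}
Suppose that the index set of a random matrix $X$ has a partition
$P_1,\ldots,P_m$ such that the vectors $(X_{ij})_{(i,j)\in P_l}$ are
independent. We write $X\in\mathcal S(d)$ if the partition can be chosen with
$|P_l|\le d$ for all $l$. We write $X\in\mathcal V(v)$ if it can be chosen with
$\sum_{(i,j)\in P_l}\Var X_{ij}\le v$ for all $l$.
\end{defn}

Our point of departure is the following special case of
\cite[Theorem~2.5]{Pol}.

\begin{thm}[Polaczyk]\label{T:Pol}
Let $X_n\in\mathcal S(d_n)$ be Hermitian, with $d_n=o(n^2)$. If the variables
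$|(X_n)_{ij}|^2$ are uniformly integrable, then the ESD of $(X_n)$ concentrates.
\end{thm}

We first consider patterned matrices (cf.\ \cite{BHS}). We impose no symmetry,
and we allow weights and a deterministic part.

\begin{defn}
Let $Z_1,Z_2,\ldots$ be independent copies of a complex random variable $Z$. A
random matrix $X\in M_n$ is \emph{$Z$-patterned} if
\[
 X_{ij}=a_{ij}+b_{ij}Z_{I(i,j)}
\]
for some numbers $a_{ij},b_{ij}\in\C$ and some link function
$I\colon\{1,\ldots,n\}^2\to\N$. We set
\[
 d(X)=\max_l\#\{(i,j):\ I(i,j)=l,\ b_{ij}\ne0\},\qquad
 v(X)=\max_l\sum_{I(i,j)=l}|b_{ij}|^2 .
\]
\end{defn}

Write $\log^+r=\max(\log r,0)$ and $\log^-r=\max(-\log r,0)$.

\begin{defn}
For a bounded complex random variable $Z$ and a probability measure $\mu$ on
$\C$ let
\[
 W_\mu=1+\int\log^-|Z-a|\,d\mu(a)\in[1,\infty].
\]
We say that $Z$ has the property $\mathcal F$, and write $Z\in\mathcal F$, if
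\begin{equation}\label{eq:F}
 \lim_{s\to\infty}\ \sup_\mu\ \frac{s\,\p(W_\mu>s)}{\E\min(W_\mu,s)}=0 .
\end{equation}
\end{defn}

For a single positive variable, \eqref{eq:F} is the classical criterion for
suitably normalized sums of its independent copies to converge to $1$ in
probability \cite[Section~VII.7]{Fel}. The following is our main result.

\begin{thm}\label{T:main}
Let $Z$ be a bounded, non-constant complex random variable. The following
conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item\label{c:F} $Z\in\mathcal F$;
\item\label{c:v} the ESD concentrates for every sequence of $Z$-patterned
matrices $X_n\in M_n$ with $\E\HS{X_n}^2=O(n^2)$ and $v(X_n)=o(n^2)$;
\item\label{c:d} the ESD concentrates for every sequence of $Z$-patterned
matrices $X_n\in M_n$ with uniformly bounded coefficients $a_{ij},b_{ij}$ and
$d(X_n)=o(n^2)$.
\end{enumerate}
\end{thm}

\begin{rk}
The matrices in \ref{c:d} satisfy all the assumptions of Theorem~\ref{T:Pol}
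except that they need not be Hermitian. When $Z\notin\mathcal F$, the theorem
says that concentration fails for some sequence of patterns. It may still hold
for particular ones, as the circular law shows.
\end{rk}

The proof relies on a second result, in which the dependence inside a block is
restricted only by log-concavity. The law of $X$ may be supported on a proper
real affine subspace of $M_n$, so real matrices and degenerate Gaussian
matrices are included.

\begin{thm}\label{T:lc}
Let $X\in M_n$ have a log-concave distribution, with $\E\HS X^2\le Kn^2$, and
let $v>0$. Assume that $X\in\mathcal V(v)$, or that
\begin{equation}\label{eq:Lip}
 \Var\varphi(X)\le v\quad\text{for every $1$-Lipschitz function }
 \varphi\colon(M_n,\HS\cdot)\to\R .
\end{equation}
Then for every $f\in C_c^2(\C)$,
\[
 \Var\int f\,dL_n^{X/\sqrt n}\le\frac{C(f,K)}{\log^2(2+n^2/v)} .
\]
In particular, if $X_n\in\mathcal S(d_n)$ are log-concave, their entries have
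uniformly bounded second moments and $d_n=o(n^2)$, then the ESD of $(X_n)$
concentrates.
\end{thm}

For Hermitian matrices, \eqref{eq:Lip} and the Hoffman--Wielandt inequality
give the much smaller bound $C(f)v/n^2$. Without symmetry, the logarithmic rate
cannot be improved.

\begin{prop}\label{P:opt}
There exist $f\in C_c^\infty(\C)$ and $c>0$ with the following property. Let
$\ell\ge2$ and $m\ge1$ be integers, $n=\ell^24^\ell m$ and
$d=n^2/(\ell4^\ell)$. Then there is a Gaussian matrix $X\in\mathcal S(d)$ of
size $n\times n$ with $\E|X_{ij}|^2\le1$ and
\[
 \Var\int f\,dL_n^{X/\sqrt n}\ge\frac{c}{\log^2(2+n^2/d)} .
\]
\end{prop}

Keeping $\ell$ fixed, we also see that in Theorem~\ref{T:lc} one cannot replace
$d_n=o(n^2)$ by $d_n\le\varepsilon n^2$, for any $\varepsilon>0$.

Let us comment on the method. The logarithmic potential of $L_n$ at a fixed
point is a plurisubharmonic function of the matrix. It stays bounded from above
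at distances much larger than the typical fluctuations of the matrix, and this
forces it to be nearly constant, as in Liouville's theorem. In the log-concave
case we make this precise by localizing to lines and counting zeros. This
scheme is due to Nazarov, Sodin and Volberg \cite{NSV1,NSV2} and to Carbery and
Wright \cite{CW}, whose estimates for polynomials of degree $n$ bound the
fluctuations of the potential by $O(1)$. Estimates of the potential on a disc
in an auxiliary complex parameter also appear in \cite{CKMYZ}, for polynomials
in GUE matrices.

For Theorem~\ref{T:main} we add a log-concave noise to a small random fraction
of the variables. Regularizing a non-normal spectrum by noise is a familiar
idea (see \cite{Sni}). The main work is to show that the property $\mathcal F$
allows us to remove the noise, with an error that does not depend on the number
of variables.

\section{Consequences and examples}\label{S:Examples}

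\subsection{Variables with the property $\mathcal F$}

\begin{prop}\label{P:F}
Let $Z$ be bounded.
\begin{enumerate}[label=\alph*)]
\item If the family $\{\log^-|Z-a|\}_{a\in\C}$ is uniformly integrable, then
$Z\in\mathcal F$. This is the case if
$\sup_a\p(|Z-a|\le r)=O((\log\frac1r)^{-\alpha})$ as $r\to0$ for some $\alpha>1$.
\item If $\p(|Z-a|\le r)\sim c(\log\frac1r)^{-\alpha}$ as $r\to0$ for some
$a\in\C$, $c>0$ and $0\le\alpha<1$, then $Z\notin\mathcal F$.
\end{enumerate}
\end{prop}

\begin{proof}
For $s\ge1$ the denominator in \eqref{eq:F} is at least $1$. By the
inequalities of Markov and Jensen, the numerator is at most
$2\sup_a\E(W_{\delta_a}-s/2)_+$. This proves a). In b), the ratio for
$\mu=\delta_a$ tends to $1-\alpha$.
\end{proof}

Thus every bounded variable with a bounded density on $\R$ or on $\C$ has the
property $\mathcal F$, and so does a variable with the Cantor distribution. The
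case $\alpha=0$ of b) covers all variables with an atom. The case $0<\alpha<1$
shows that absolute continuity is not sufficient.

\subsection{Patterned and band matrices}

Let $Z\in\mathcal F$. Theorem~\ref{T:main} applies to non-symmetric Toeplitz
matrices, and more generally to any link function that uses each variable a
bounded number of times in each row. One may multiply the entries by arbitrary
bounded weights, including zeros, and add any deterministic matrix of
Hilbert--Schmidt norm $O(n)$.

Condition \ref{c:v} also covers sparser matrices in their natural
normalization. For a band Toeplitz matrix of bandwidth $w_n$ we take
$b_{ij}=\sqrt{n/w_n}$ inside the band. Then $v(X_n)\le n^2/w_n$, so the ESD
concentrates whenever $w_n\to\infty$.

In all these cases the triangle inequality reduces limit theorems to weaker
statements.

\begin{cor}
Let $Z\in\mathcal F$, let $(X_n)$ be as in condition \ref{c:v} of
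Theorem~\ref{T:main}, and let $\mu$ be a probability measure. Suppose that
$\E L_n\to\mu$ weakly, or that
$\liminf_n\p(\dist(L_n,\mu)<\varepsilon)>0$ for every $\varepsilon>0$. Then
$L_n\to\mu$ weakly in probability.
\end{cor}

\subsection{Gaussian and isotropic log-concave matrices}

By the Gaussian Poincar\'e inequality, a Gaussian matrix satisfies
\eqref{eq:Lip} with $v$ equal to the norm of its covariance operator. Hence no
block structure is needed.

\begin{cor}
Let $X_n\in M_n$ be Gaussian, with $\E\HS{X_n}^2=O(n^2)$ and covariance
operators of norm $o(n^2)$. Then the ESD of $(X_n)$ concentrates.
\end{cor}

For instance, $X_n$ may be the restriction to $\{1,\ldots,n\}^2$ of a real
stationary Gaussian field whose correlations tend to zero, however slowly.

An isotropic log-concave real matrix satisfies \eqref{eq:Lip} with
$v=C\log(n+1)$, by Klartag's bound on the Poincar\'e constant \cite{Kl23}. So
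the ESD of every sequence of such matrices concentrates. Adamczak and Chafa\"{\i}
\cite{AC} proved the circular law when the distribution is also unconditional,
and observed that otherwise the limit may be different.

\section{Auxiliary lemmas and facts}\label{S:Aux}

We write $D(a,r)$ for the open disc, and $dz$ for Lebesgue measure on $\C$. The
letters $C,c$ denote positive constants which may change from line to line.

The potential of a compactly supported finite measure $\mu$ is the subharmonic
function $U^\mu(x)=\int\log|x-a|\,d\mu(a)$. We use the following standard facts
(see \cite[Chapter~3]{Ran} and \cite[Chapter~I, \S5]{Dem}).
\begin{enumerate}[label=(P\arabic*)]
\item\label{P:min} If $U^\mu\ge M$ on the support of $\mu$, then $U^\mu\ge M$ on $\C$.
\item\label{P:green} If $U^\alpha=U^\beta$ outside a compact set, then
$\int w\,d(\beta-\alpha)=\frac1{2\pi}\int(U^\beta-U^\alpha)\Delta w\,dx$ for
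every smooth function $w$.
\item\label{P:env} If a family of plurisubharmonic functions is locally
uniformly bounded from above, then the upper semicontinuous regularization of
its supremum is plurisubharmonic.
\end{enumerate}

For $X\in M_n$ and $z\in\C$ set
\[
 \nn X=\frac{\HS X}{n},\qquad
 u_z(X)=\frac1n\log\Big|\det\Big(\frac X{\sqrt n}-z\Big)\Big|,\qquad
 V_z(X)=1+|z|+\nn X-u_z(X).
\]
Thus $u_z(X)$ is the potential of $L_n^{X/\sqrt n}$ at $z$, and for $f\in C_c^2(\C)$,
\begin{equation}\label{eq:Girko}
 \int f\,dL_n^{X/\sqrt n}=\frac1{2\pi}\int\Delta f(z)\,u_z(X)\,dz .
\end{equation}

\begin{lemma}\label{L:basic}
We have $u_z(X)\le\log(|z|+\nn X)$ and $V_z(X)\ge\max(1,|u_z(X)|)$. Moreover,
for every disc $D$,
\[
 \int_DV_z(X)^2\,dz\le C_D(1+\nn X^2).
\]
\end{lemma}

\begin{proof}
The first bound is the inequality between the geometric and the quadratic mean
of the singular values. The second follows from it, because $2\log y\le y$.
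Finally,
\[
 V_z(X)\le1+|z|+\nn X+\int\log^-|z-\lambda|\,dL_n^{X/\sqrt n}(\lambda),
\]
and $\log^-|\cdot|\in L^2(\C)$.
\end{proof}

The next lemma is the planar version of \cite[Propositions~2.7 and~2.8]{Pol}.

\begin{lemma}\label{L:red}
Let $\E\HS{X_n}^2=O(n^2)$. The ESD of $(X_n)$ concentrates if and only if
$\int f\,dL_n-\E\int f\,dL_n\to0$ in probability for all $f\in C_c^\infty(\C)$.
In that case the same holds for all bounded continuous $f$.
\end{lemma}

\begin{proof}
By Schur's inequality $\int|\lambda|^2dL_n\le\nn{X_n}^2$, so $(\E L_n)$ is
tight. It is therefore enough to consider subsequences along which $\E L_n$
converges weakly to a probability measure $\mu$. Along such a subsequence, each
of the three statements is equivalent to the weak convergence of $L_n$ to $\mu$
in probability.
\end{proof}

We need three facts about log-concave measures. The first is the localization
theorem with a guiding function.

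\begin{thm}[\cite{Kl17}, Theorems~1.2 and~1.5]\label{T:needle}
Let $X$ have a smooth positive log-concave density on an open convex subset of
a Euclidean space of dimension at least $2$, and let $\E F(X)^2<\infty$. Then
there exist a $1$-Lipschitz function $\varphi$ and a representation of the law
of $X$ as a mixture $\int\mu_{\mathcal I}\,d\pi(\mathcal I)$ of probability
measures such that, for $\pi$-almost every $\mathcal I$,
\begin{itemize}
\item $\int F\,d\mu_{\mathcal I}=\E F(X)$;
\item $\mu_{\mathcal I}$ is a point mass, or a log-concave measure on an
interval of a line, on which $\varphi$ is an arclength parameter.
\end{itemize}
\end{thm}

\begin{lemma}\label{L:Bob}
If $X\in\mathcal V(v)$ is log-concave, then \eqref{eq:Lip} holds with $Cv$ in
place of $v$, where $C$ is absolute.
\end{lemma}

\begin{proof}
A log-concave vector $Y$ satisfies the Poincar\'e inequality with constant
$C\,\E|Y-\E Y|^2$ (see \cite{KLS} and \cite[Theorem~1.2]{Bob}). The blocks of
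$X$ are log-concave, and the Poincar\'e constant of a product measure is the
largest of the constants of its factors.
\end{proof}

\begin{lemma}\label{L:1d}
Let $T$ be a real log-concave variable with mean $0$ and variance $\sigma^2>0$.
Then $(\Var\log|T-a|)^{1/2}\le C\min(1,\sigma/|a|)$ for all $a\in\C$.
\end{lemma}

\begin{proof}
By scaling we may take $\sigma=1$. The density of $T$ is then at most
$Ce^{-c|t|}$, so $\E\log^2|T-a|\le C$ for $|a|\le2$. For $|a|>2$ we estimate
$\E\log^2|1-T/a|$. On the event $|T|\le|a|/2$ the integrand is at most
$4T^2/|a|^2$. The complementary event contributes at most $Ce^{-c|a|}$.
\end{proof}

For a real random variable $g$ with an independent copy $g'$, put
$\osc(g)=\E\min(1,|g-g'|)$. We will use a truncated form of the Efron--Stein
inequality.

\begin{lemma}\label{L:ES}
Let $g,c_1,\ldots,c_N$ be real functions of $N$ independent random elements,
where $c_j$ does not depend on the $j$-th element. Then
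\[
 \osc(g)^2\le16\sum_{j=1}^N\E\min(1,|g-c_j|^2).
\]
\end{lemma}

\begin{proof}
Denote the sum by $\Sigma$, let $m$ be a median of $g$, and put
$\psi_\pm(x)=\min(1,(x-m)_\pm)$. The Efron--Stein inequality
\cite[Theorem~3.1]{BLM} gives
$\Var\psi_\pm(g)\le\sum_j\E(\psi_\pm(g)-\psi_\pm(c_j))^2\le\Sigma$. Since
$\psi_\pm(g)$ vanishes with probability at least $1/2$, we have
$\E\psi_\pm(g)^2\le2\Var\psi_\pm(g)$. Hence $\E\min(1,|g-m|^2)\le4\Sigma$, and
$\osc(g)\le2\E\min(1,|g-m|)\le4\sqrt\Sigma$.
\end{proof}

Our counterexamples come from weighted cyclic shifts, the standard source of
spectral instability. The following construction spreads their weights over the
whole matrix, so that the entries stay bounded.

\begin{lemma}\label{L:cycle}
Let $Q_1,\ldots,Q_\ell\in M_h$ be unitary and let $n=\ell^2h$. There are
matrices $E_1,\ldots,E_\ell\in M_n$ with disjoint supports such that:
\begin{enumerate}[label=\alph*)]
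\item the moduli of the non-zero entries of $E_e$ are those of $\sqrt h\,Q_e$,
each repeated $\ell^3$ times;
\item for all $w_1,\ldots,w_\ell\in\C$, every eigenvalue of
$n^{-1/2}\sum_ew_eE_e$ has modulus $|w_1\cdots w_\ell|^{1/\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(f_e)_{e\in\Z/\ell\Z}$ be the Fourier basis of $\C^\ell$. All coordinates
of its vectors have modulus $\ell^{-1/2}$. Let $\Pi\in M_\ell$ be the cyclic
shift and put
\[
 E_e=\sqrt n\,(f_{e+1}f_e^*)\otimes\Pi^e\otimes Q_e .
\]
The supports are disjoint because those of $\Pi,\ldots,\Pi^\ell$ are, and a) is
clear. The matrix in b) maps $f_e\otimes\C^{\ell h}$ to
$f_{e+1}\otimes\C^{\ell h}$ by $w_e$ times an isometry. So its $\ell$-th power
is $w_1\cdots w_\ell$ times a unitary matrix.
\end{proof}

\section{Proofs}\label{S:Proofs}

\subsection*{Proofs of Theorem~\ref{T:lc} and Proposition~\ref{P:opt}}

We begin with an estimate for a fixed $z$.

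\begin{prop}\label{P:point}
Let $X\in M_n$ have a smooth positive log-concave density on a relatively open
convex subset of an affine subspace of real dimension at least $2$. Assume
\eqref{eq:Lip}, and let $z$ be such that $\E V_z(X)^2<\infty$. Then, with an
absolute constant $C$,
\[
 \Var u_z(X)\le\frac{C\,\E V_z(X)^2}{\log^2(2+n^2/v)} .
\]
\end{prop}

\begin{proof}
Put $\theta=\sqrt v/n$ and apply Theorem~\ref{T:needle} with $F=u_z$. A
subscript $\mathcal I$ will refer to the measure $\mu_{\mathcal I}$. Under this
measure $X=X_{\mathcal I}+TH$, where $X_{\mathcal I}$ and $H$ are fixed
matrices, $\nn H=1$, and $T$ is a centered real log-concave variable with
variance $\sigma_{\mathcal I}^2$. The two properties of the decomposition give
\begin{equation}\label{eq:needles}
 \Var u_z(X)=\int\Var_{\mathcal I}u_z\,d\pi,\qquad
 \int\sigma_{\mathcal I}^2\,d\pi=\frac1{n^2}\int\Var_{\mathcal I}\varphi\,d\pi
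 \le\theta^2 .
\end{equation}

Fix $\mathcal I$ with $\sigma_{\mathcal I}>0$ on which $u_z$ is integrable. The
determinant is a polynomial of degree at most $n$, so
\[
 u_z(X_{\mathcal I}+\tau H)=\mathrm{const}+\frac1n\sum_i\log|\tau-\tau_i|,
 \qquad\tau\in\C,
\]
with at most $n$ roots $\tau_i$. By Lemma~\ref{L:1d} and the triangle
inequality in $L^2$, we have $\Var_{\mathcal I}u_z\le C$. This settles the case
$\theta\ge1/16$, so assume that $\theta<1/16$.

Let $\rho=\sqrt\theta$, and let $n\gamma$ be the number of roots with
$|\tau_i|\le\rho$. Lemma~\ref{L:1d} gives
\[
 (\Var_{\mathcal I}u_z)^{1/2}\le C(\gamma+\sigma_{\mathcal I}/\rho).
\]
To bound $\gamma$, suppose that $|T|\le\rho$. By Jensen's formula and
Lemma~\ref{L:basic},
\[
 \gamma\log\frac1{2\rho}\le\frac1n\sum_i\log^-|T-\tau_i|
 =\frac1{2\pi}\int_0^{2\pi}u_z(X+e^{is}H)\,ds-u_z(X)\le V_z(X).
\]
We have $2\rho\le\theta^{1/4}$, and
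$\mu_{\mathcal I}(|T|>\rho)\le\sigma_{\mathcal I}^2/\theta$. Since
$\gamma\le1$, it follows that
\[
 \gamma^2\le\frac{16\,\E_{\mathcal I}V_z^2}{\log^2(1/\theta)}
 +\frac{\sigma_{\mathcal I}^2}{\theta}.
\]
Now \eqref{eq:needles} yields
$\Var u_z(X)\le C\,\E V_z(X)^2/\log^2(1/\theta)+C\theta$. The last term is
absorbed by the first, because $V_z\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lc}]
By Lemma~\ref{L:Bob} we may assume \eqref{eq:Lip}. Let $\Gamma$ be an
independent standard Gaussian vector in $M_n$. For small $\varepsilon>0$ the
matrix $X+\varepsilon\Gamma$ satisfies the assumptions with $2K$ and $2v$, and
it has a smooth positive log-concave density. Its linear statistics converge
boundedly to those of $X$ as $\varepsilon\to0$. We may therefore assume that
$X$ itself has such a density.

Let $D$ be a disc containing the support of $f$. By \eqref{eq:Girko} and the
Cauchy--Schwarz inequality,
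\[
 \Var\int f\,dL_n^{X/\sqrt n}\le\|\Delta f\|_{L^2}^2\int_D\Var u_z(X)\,dz .
\]
Proposition~\ref{P:point} and Lemma~\ref{L:basic} give the variance bound. The
last assertion of the theorem follows from Lemma~\ref{L:red}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:opt}]
We use Lemma~\ref{L:cycle} with $h=4^\ell m$. For $e<\ell$, let $Q_e$ be the
unitary Fourier matrix of size $h$ and let $w_e=1$. Let $Q_\ell$ be the direct
sum of $4^\ell$ Fourier matrices of size $m$, and let $w_\ell=2^{-\ell}g$, where
$g$ is a standard real Gaussian variable. The matrix $X=\sum_ew_eE_e$ has
$\ell^3hm=d$ random entries, each of modulus $|g|$. Its other entries have
modulus at most $1$. All eigenvalues of $X/\sqrt n$ have modulus
$\frac12|g|^{1/\ell}$.

Take $f$ with $f(z)=|z|^2$ on the closed unit disc. The linear statistic is at
most $\frac14$ when $|g|\le1$, and at least $\frac14(1+1/\ell)$ when
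$2\le|g|\le4$. So its variance is at least $c/\ell^2$. It remains to note that
$\log(n^2/d)\ge\ell$.
\end{proof}

\subsection*{Proof of Theorem~\ref{T:main}: preliminaries}

Consider two families of random variables which are bounded from below by a
positive constant, and whose corresponding members $W,W'$ satisfy
$W-C\le W'\le W+C$. Then $\p(W'>s)\le\p(W>s-C)$ and $W\le C'W'$, and vice
versa. So the condition \eqref{eq:F} holds for both families or for neither.

In particular, the property $\mathcal F$ is not affected by rescaling $Z$.
Neither are conditions \ref{c:v} and \ref{c:d}. We assume from now on that
$|Z|\le1$, and we denote the law of $Z$ by $\nu$. For a finite measure $\mu$ of
total mass $|\mu|$ put
\[
 k(x)=\log^+\frac4{|x|},\qquad G^\mu(x)=\int k(x-a)\,d\mu(a).
\]
In \eqref{eq:F} it suffices to consider measures on $\overline D(0,2)$, since
moving the remaining mass to the point $2$ does not change $W_\mu$. For such
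probability measures $G^\mu(Z)\ge\log\frac43>\frac14$, and $G^\mu(Z)$ differs
from $W_\mu$ by at most $1$. By homogeneity, $Z\in\mathcal F$ is therefore
equivalent to the following statement: for every $\eta>0$ there is $s_\eta\ge1$
such that
\begin{equation}\label{eq:F2}
 r\,\nu(G^\mu>r)\le\eta\int\min(G^\mu,r)\,d\nu
 \quad\text{for all finite $\mu$ on $\overline D(0,2)$ and all } r\ge s_\eta|\mu| .
\end{equation}

For $M\ge1$, let $\lambda_M$ be the restriction of $\nu$ to the closed set
$\{G^\nu\le M\}$. Then
\begin{equation}\label{eq:max}
 G^{\lambda_M}\le M\quad\text{on }\C .
\end{equation}
Indeed, for $|x|\le3$ we have
$G^{\lambda_M}(x)=|\lambda_M|\log4-U^{\lambda_M}(x)$, so \ref{P:min} applies.
For $|x|>3$ we have $G^{\lambda_M}(x)\le\log2$.

Throughout, $\zeta$ is uniformly distributed on $D(0,4)$. A direct computation
gives
\[
 \kappa(x):=\E\log|x+\zeta|-\log|x|
 =\Big(\log\frac4{|x|}-\frac12+\frac{|x|^2}{32}\Big)\mathbf 1_{\{|x|<4\}} .
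\]
Thus $0\le\kappa\le k$, and $\kappa\ge ck$ on $\overline D(0,3)$.

\subsection*{Proof of Theorem~\ref{T:main}: four lemmas}

The first lemma lets us deform the laws of all the variables at once. It is an
instance of the positivity of fibre integrals, which underlies the convexity of
energy functionals along subgeodesics in K\"ahler geometry (see e.g.\
\cite{Ber}). We give a direct proof.

\begin{lemma}\label{L:convex}
Let $\phi\colon\C\times(-\infty,1)\to[-\infty,\infty)$ be such that
$(x,\tau)\mapsto\phi(x,\operatorname{Re}\tau)$ is plurisubharmonic. Assume that
$\phi(x,t)=U^\nu(x)$ for all $t$ and all $x$ outside a fixed compact set. Then
$\phi(\cdot,t)=U^{\nu_t}$ for a compactly supported probability measure
$\nu_t$. Moreover, for every $N$ and every smooth plurisubharmonic function $u$
on $\C^N$, the function
\[
 \Psi(t)=\int u\,d\nu_t^{\otimes N}
\]
is convex.
\end{lemma}

\begin{proof}
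The function $\phi(\cdot,t)$ is subharmonic and equals $\log|x|+o(1)$ at
infinity. So the first claim follows from the Riesz decomposition, with
$\nu_t=\frac1{2\pi}\Delta_x\phi(\cdot,t)$.

Convolving $\phi$ with radial mollifiers on $\C^2$, we obtain smooth functions
which have the same properties on slightly smaller intervals and decrease to
$\phi$. The corresponding measures have uniformly bounded supports and converge
weakly to $\nu_t$. Hence we may assume that $\phi$ is smooth.

Put $\rho=\phi_{x\bar x}$, $\beta=\phi_{\tau\bar x}$ and
$\gamma=\phi_{\tau\bar\tau}$. These functions have compact support in $x$, and
$\nu_t=\frac2\pi\rho\,dx$. Plurisubharmonicity means that $\rho,\gamma\ge0$ and
$|\beta|^2\le\rho\gamma$. We also have
\[
 \rho_\tau=\beta_x,\qquad\rho_{\bar\tau}=(\bar\beta)_{\bar x},\qquad
 \rho_{\tau\bar\tau}=\gamma_{x\bar x}.
\]
Apply $\partial_\tau\partial_{\bar\tau}$ to $\int u\prod_i\rho(x_i)$ and
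integrate by parts. Up to a positive constant factor, $\Psi''$ equals the
integral over $\C^N$ of
\[
 \sum_ju_{x_j\bar x_j}\gamma(x_j)\prod_{i\ne j}\rho(x_i)
 +\sum_{j\ne l}u_{x_j\bar x_l}\beta(x_j)\overline{\beta(x_l)}
 \prod_{i\ne j,l}\rho(x_i).
\]
Let $y_j=\beta(x_j)/\rho(x_j)$ if $\rho(x_j)>0$, and $y_j=0$ otherwise. Then
$\beta(x_j)=y_j\rho(x_j)$ and $\gamma(x_j)\ge|y_j|^2\rho(x_j)$. So the integrand
is at least
$\prod_i\rho(x_i)\sum_{j,l}u_{x_j\bar x_l}y_j\bar y_l$, which is non-negative.
\end{proof}

Under the property $\mathcal F$ we do not assume that $G^\nu$ is bounded. The
next lemma shows that a large value of $G^\nu$ is almost the maximum of the
potential of a part of $\nu$. The decomposition into annuli in its proof is
modelled on Wiener's criterion.

\begin{lemma}\label{L:deep}
Assume \eqref{eq:F2}. For every $t\in(0,1)$ there is $M_*(t)\ge1$ such that if
$M:=G^\nu(a)$ is finite and $M\ge M_*(t)$, then
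\[
 G^{\lambda}(a)\ge(1-t)M,\qquad\text{where }\lambda=\lambda_{(1+2t)M}.
\]
\end{lemma}

\begin{proof}
Let $\eta=t^2/96$ and $M_*(t)=s_\eta/t$. Put $D_i=\{x:k(x-a)\ge2^i\}$ for
$i\ge1$, and $D_i=\C$ for $i\le0$. For $i\ge1$, the set $D_i$ is the closed
disc of radius $4e^{-2^i}$ around $a$. If $x\in D_i$ and $y\notin D_{i-1}$,
then $|x-a|\le|y-a|/2$, and hence
\begin{equation}\label{eq:sep}
 k(x-y)\le k(y-a)+1 .
\end{equation}
Let $\mu_i$ be the restriction of $\nu$ to $D_i$ and let $m_i=\nu(D_i)$. Then
$\sum_{i\ge1}2^im_i\le2M$.

For $i\ge0$ let $A_i=\{G^{\mu_{i-1}}>tM\}$. By \eqref{eq:sep}, we have
$G^{\mu_{i-1}}(y)\le m_{i-1}(k(y-a)+1)$ for $y\notin D_{i-2}$. So \eqref{eq:F2}
with $r=tM$ gives
\[
 \nu(A_i)\le\eta\int\min\Big(\frac{G^{\mu_{i-1}}}{tM},1\Big)d\nu
 \le\eta\Big(m_{i-2}+\frac{m_{i-1}(M+1)}{tM}\Big)\le\frac{3\eta}t\,m_{i-2}.
\]
If $x\in D_i\setminus A_i$, then \eqref{eq:sep} gives
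$G^\nu(x)\le tM+M+1\le(1+2t)M$. Thus, within $D_i$, the measure $\nu-\lambda$
is carried by $A_i$. The sets $D_i\setminus D_{i+1}$, $i\ge0$, cover
$\C\setminus\{a\}$, and $\nu(\{a\})=0$ because $M<\infty$. Therefore
\[
 M-G^\lambda(a)\le\sum_{i\ge0}2^{i+1}\nu(A_i)
 \le\frac{24\eta}t\sum_{i\ge-2}2^im_i\le\frac{24\eta}t(2+2M)\le tM .\qedhere
\]
\end{proof}

We now construct the deformation. In a short time it raises the potential of
$\nu$ by a fixed multiple of $G^\nu$, while its second moments stay bounded by
an absolute constant.

\begin{lemma}\label{L:path}
Assume \eqref{eq:F2}. For every $\varepsilon\in(0,\frac12)$ there exist
$p\in(0,1)$ and a function $\phi$ as in Lemma~\ref{L:convex} such that
\begin{enumerate}[label=\alph*)]
\item $\nu_t=\nu$ for $t<0$;
\item $\int|x|^2\,d\nu_t\le18$ for all $t<1$;
\item $U^{\nu_\varepsilon}\ge U^\nu+pG^\nu$ almost everywhere.
\end{enumerate}
\end{lemma}

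\begin{proof}
Let $\omega_R$ be the uniform probability measure on the circle $|x|=R$. For a
measure $\lambda\le\nu$ consider
\[
 h(x)=\int\log^+\frac R{|x-y|}\,d\lambda(y).
\]
If $h$ is bounded, then $U^\nu+h$ is the potential of the probability measure
$\nu-\lambda+\lambda*\omega_R$, so it is subharmonic. Note also that
$\int h\,dx=\frac\pi2R^2|\lambda|$.

Let $s=s_{1/2}$. By \eqref{eq:F2} with $\mu=\nu$, we have $|\lambda_s|\ge1/2$.
Fix $R\ge6$ such that $\frac\varepsilon2\log R\ge1+\log6+s$, and put
\[
 h_0(x)=\frac1{R^2}\int\log^+\frac R{|x-y|}\,d\lambda_s(y).
\]
By \eqref{eq:max}, $\sup h_0\le R^{-2}(|\lambda_s|\log R+s)$. On the other
hand, $h_0(a)\ge R^{-2}|\lambda_s|\log(R/6)$ for $|a|\le5$. Hence
\begin{equation}\label{eq:h0}
 h_0(a)-(1-\varepsilon)\sup h_0\ge R^{-2}\qquad\text{for }|a|\le5 .
\end{equation}

Let $\mathcal H$ consist of the zero function, $h_0$, and the functions
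$G^{\lambda_M}$ with $M\ge1$. Define $\phi$ as the upper semicontinuous
regularization of
\[
 (x,t)\mapsto\sup_{h\in\mathcal H}\big(U^\nu(x)+h(x)-(1-t)\sup h\big),
 \qquad t<1 .
\]
Each term is plurisubharmonic when $t=\operatorname{Re}\tau$. Each term is also
bounded by the upper semicontinuous function
$\max(U^\nu+h_0,U^{\nu*\omega_4})$. By \ref{P:env}, $\phi$ is
plurisubharmonic. For every $t$ we have
\[
 0\le\phi(\cdot,t)-U^\nu\le h_0+G^\nu\quad\text{almost everywhere}.
\]
On the open sets $\{t<0\}$ and $\{|x|>R+1\}$ no term exceeds $U^\nu$, so
$\phi=U^\nu$ there. Thus Lemma~\ref{L:convex} applies and a) holds. By
\ref{P:green} with $w(x)=|x|^2$,
\[
 \int|x|^2\,d\nu_t\le1+\frac2\pi\int(h_0+G^\nu)\,dx\le1+1+16,
\]
which is b).

To prove c), let $t_0=\varepsilon/4$ and consider a point $a$ at which
$M=G^\nu(a)$ is finite. This covers almost every point. If $M=0$ there is
nothing to prove. If $0<M<M_*(t_0)$, then $|a|\le5$, and \eqref{eq:h0} gives
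$\phi(a,\varepsilon)-U^\nu(a)\ge R^{-2}$. If $M\ge M_*(t_0)$, take
$h=G^{\lambda}$ with $\lambda=\lambda_{(1+2t_0)M}$. Lemma~\ref{L:deep} and
\eqref{eq:max} give
\[
 \phi(a,\varepsilon)-U^\nu(a)\ge(1-t_0)M-(1-4t_0)(1+2t_0)M\ge t_0M .
\]
So c) holds with $p=\min(t_0,R^{-2}/M_*(t_0))$.
\end{proof}

The last lemma compares the fluctuations of a subharmonic function under $\nu$
with its fluctuations on a disc.

\begin{lemma}\label{L:one}
Assume \eqref{eq:F2}. For every $\eta>0$ there is a constant $C_\eta$ with the
following property. Let $w\not\equiv-\infty$ be subharmonic on $\C$, let $c_w$
be its mean value over $D(0,3)$, and put
\[
 \widetilde w(a)=\E w(a+\zeta),\qquad\sigma_w(a)^2=\Var w(a+\zeta).
\]
Then
\[
 \E\min(1,|w(Z)-c_w|^2)+\E|\widetilde w(Z)-c_w|^2
 \le C_\eta\,\E\sigma_w(Z)^2+\eta\,\E(\widetilde w-w)(Z).
\]
\end{lemma}

\begin{proof}
Let $|a|\le1$. Since $D(0,3)\subset D(a,4)$, the Cauchy--Schwarz inequality gives
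\begin{equation}\label{eq:mean}
 |\widetilde w(a)-c_w|\le\tfrac43\sigma_w(a).
\end{equation}
Let $\mu=\frac1{2\pi}\Delta w$ and let $\mu_0$ be its restriction to
$\overline D(0,2)$. By the Riesz decomposition, $\widetilde w-w=\kappa*\mu$.

The function $\chi(x)=(16-|x|^2)_+^2$ has a Lipschitz gradient, so we may
integrate by parts:
\[
 \chi*\mu(a)=\frac1{2\pi}\int_{D(a,4)}\Delta\chi(a-y)
 \big(w(y)-\widetilde w(a)\big)\,dy\le C\sigma_w(a).
\]
We have $\chi(x)\ge1$ for $|x|\le3$, and $\kappa(x)\le C\chi(x)$ for $|x|\ge1$.
Consequently
\begin{equation}\label{eq:two}
 |\mu_0|\le C\sigma_w(a),\qquad
 c\,G^{\mu_0}(a)\le\widetilde w(a)-w(a)\le G^{\mu_0}(a)+C\sigma_w(a).
\end{equation}
Finally, we use \eqref{eq:F2} for $r\ge s_\eta|\mu_0|$ and obtain
\[
 \E\min(1,G^{\mu_0}(Z)^2)=\int_0^12r\,\nu(G^{\mu_0}>r)\,dr
 \le s_\eta^2|\mu_0|^2+2\eta\,\E G^{\mu_0}(Z).
\]
Together with \eqref{eq:mean} and \eqref{eq:two}, this proves the assertion
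with $C\eta$ in place of $\eta$, where $C$ is absolute. This suffices, as
$\eta$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorem~\ref{T:main}: conclusion}

The implication \ref{c:v}$\Rightarrow$\ref{c:d} is immediate.

\begin{proof}[Proof of \ref{c:F}$\Rightarrow$\ref{c:v}]
Fix $n$ and write $X_n=X(Z_1,\ldots,Z_N)$, where
\[
 X(x)=A+\sum_{j=1}^Nx_jB_j
\]
and the matrices $B_j$ are non-zero and have disjoint supports. We may assume
that $N\ge1$. Put $v_n=v(X_n)=\max_j\HS{B_j}^2$. We have
\[
 \E\nn{X_n}^2=\nn{\E X_n}^2+\Var(Z)\sum_j\nn{B_j}^2
\]
and $\Var Z>0$. So there is $K$, independent of $n$, such that $\nn A\le K$ and
$\sum_j\nn{B_j}^2\le K^2$. Since the supports are disjoint,
\begin{equation}\label{eq:size}
 \nn{X(x)}\le K+\Big(\sum_j|x_j|^2\nn{B_j}^2\Big)^{1/2}.
\end{equation}
Fix a disc $D$. Below, $C$ depends only on $K$ and $D$. Fix also
$\varepsilon\in(0,\frac12)$ and $\eta>0$, and take $p$ and $(\nu_t)$ from
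Lemma~\ref{L:path}. They do not depend on $n$ or $\eta$.

For $q\in[0,1]$ put
\[
 Z_j'=Z_j+\xi_j\zeta_j,\qquad X'=X(Z_1',\ldots,Z_N'),\qquad
 \Lambda_z(q)=\E u_z(X').
\]
Here the $\zeta_j$ are copies of $\zeta$, the $\xi_j$ are $\{0,1\}$-valued with
mean $q$, and all variables are independent. By \eqref{eq:size},
$\nn{X'}\le6K$. So Lemma~\ref{L:basic} gives
\begin{equation}\label{eq:Vint}
 \int_D\E\big(V_z(X')^2\,\big|\,\xi\big)\,dz\le C
\end{equation}
for each of the $2^N$ values of $\xi=(\xi_j)$. We discard the null set of those
$z$ for which one of these conditional expectations is infinite. For the
remaining $z$, the function $\Lambda_z$ is a polynomial in $q$. It is
non-decreasing on $[0,1]$ by the submean inequality.

\smallskip
\emph{Step 1: the noise has little effect.} For $\delta\in(0,1)$ the function
\[
 u^\delta(x)=\frac1{2n}\log\Big(\Big|\det\Big(\frac{X(x)}{\sqrt n}-z\Big)\Big|^2
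 +\delta\Big)
\]
is smooth and plurisubharmonic. By Lemma~\ref{L:basic},
$u^\delta(x)\le|z|+\nn{X(x)}$. By Lemma~\ref{L:convex}, the function
$\Psi(t)=\int u^\delta\,d\nu_t^{\otimes N}$ is convex, and hence continuous.
Parts a) and b) of Lemma~\ref{L:path}, together with \eqref{eq:size}, give
\[
 \Psi(0)=\E u^\delta(Z_1,\ldots,Z_N),\qquad\Psi(\tfrac12)\le|z|+6K .
\]
The potential of the law of $Z_j'$ equals $U^\nu+q\,\kappa*\nu$ almost
everywhere. For $q=p$ this is at most $U^{\nu_\varepsilon}$, by part c). We
apply \ref{P:green} to one variable at a time and obtain
\[
 \E u^\delta(Z_1',\ldots,Z_N')\le\Psi(\varepsilon)
 \le(1-2\varepsilon)\Psi(0)+2\varepsilon(|z|+6K).
\]
Letting $\delta\downarrow0$, we get
$\Lambda_z(p)-\Lambda_z(0)\le2\varepsilon(|z|+6K-\E u_z(X_n))$. By
Lemma~\ref{L:basic},
\begin{equation}\label{eq:step1}
 \int_D\big(\Lambda_z(p)-\Lambda_z(0)\big)\,dz\le C\varepsilon .
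\end{equation}

From now on let $q\in[p/2,p]$. Let $\E_\zeta$ and $\Var_\zeta$ refer to the
variables $\zeta_j$ only, and put $g=\E_\zeta u_z(X')$. By the submean
inequality, $g\ge u_z(X_n)$. Hence
$\E|g-u_z(X_n)|=\Lambda_z(q)-\Lambda_z(0)$, and
\begin{equation}\label{eq:osc1}
 \osc(u_z(X_n))\le\osc(g)+2\big(\Lambda_z(p)-\Lambda_z(0)\big).
\end{equation}

\smallskip
\emph{Step 2: the averaged potential concentrates.} The variable $g$ is a
function of the independent pairs $(Z_j,\xi_j)$. Define
\[
 w_j(y)=\E_\zeta\,u_z\big(X(Z_1',\ldots,Z_{j-1}',y,Z_{j+1}',\ldots,Z_N')\big).
\]
This is a random subharmonic function which does not depend on $(Z_j,\xi_j)$.
Almost surely it is not identically $-\infty$, because $w_j(Z_j)\ge u_z(X_n)$.
In the notation of Lemma~\ref{L:one}, we have $g=w_j(Z_j)$ if $\xi_j=0$, and
$g=\widetilde w_j(Z_j)$ if $\xi_j=1$. We use Lemma~\ref{L:ES} with
$c_j=c_{w_j}$, and then Lemma~\ref{L:one} conditionally on $w_j$. This gives
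\begin{equation}\label{eq:osc2}
 \tfrac1{16}\osc(g)^2\le C_\eta\sum_j\E\sigma_{w_j}(Z_j)^2
 +\eta\sum_j\E(\widetilde w_j-w_j)(Z_j).
\end{equation}
Differentiating the product law of $\xi$ with respect to $q$, we see that the
second sum equals $\Lambda_z'(q)$.

For the first sum, condition on all the pairs $(Z_j,\xi_j)$. The conditional
expectations of $u_z(X')-g$ given the individual variables $\zeta_j$ are its
projections onto mutually orthogonal subspaces of $L^2$. Bessel's inequality
gives
\[
 \sum_j\xi_j\sigma_{w_j}(Z_j)^2\le\Var_\zeta u_z(X').
\]
Conditionally, $X'$ is either constant or uniformly distributed on an affine
image of a polydisc, and it belongs to $\mathcal V(8v_n)$. So
Lemma~\ref{L:Bob} and Proposition~\ref{P:point} apply. Since $\xi_j$ is
independent of $\sigma_{w_j}(Z_j)$, we obtain
\begin{equation}\label{eq:Bessel}
 \sum_j\E\sigma_{w_j}(Z_j)^2\le\frac{C\,\E V_z(X')^2}{q\log^2(2+n^2/v_n)} .
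\end{equation}

\smallskip
\emph{Step 3: integration.} Insert \eqref{eq:osc2} and \eqref{eq:Bessel} into
\eqref{eq:osc1}, integrate over $z\in D$ and average over $q\in[p/2,p]$. By
\eqref{eq:step1},
\[
 \frac2p\int_{p/2}^p\int_D\Lambda_z'(q)\,dz\,dq\le\frac Cp .
\]
Using also \eqref{eq:Vint} and the Cauchy--Schwarz inequality, we arrive at
\[
 \int_D\osc(u_z(X_n))\,dz\le C\varepsilon
 +C\Big(\frac{C_\eta}{p\log^2(2+n^2/v_n)}+\frac\eta p\Big)^{1/2}.
\]
Let $n\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$. It follows that
the left-hand side tends to $0$ as $n\to\infty$.

Let $\widehat X_n$ be an independent copy of $X_n$. We have
$|x|\le(1+|x|)\min(1,|x|)^{1/2}$ for all real $x$. So the Cauchy--Schwarz
inequality and Lemma~\ref{L:basic} give
\[
 \int_D\E|u_z(X_n)-u_z(\widehat X_n)|\,dz
 \le C\Big(\int_D\osc(u_z(X_n))\,dz\Big)^{1/2}\longrightarrow0 .
\]
By \eqref{eq:Girko}, $\int f\,dL_n-\E\int f\,dL_n\to0$ in $L^1$ for every smooth
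$f$ supported in $D$. Since $D$ was arbitrary, Lemma~\ref{L:red} completes the
proof.
\end{proof}

\begin{proof}[Proof of \ref{c:d}$\Rightarrow$\ref{c:F}]
Suppose that \eqref{eq:F2} fails. Then there is $c_0>0$ such that, for
arbitrarily large $r$, some probability measure $\mu$ on $\overline D(0,2)$
satisfies
\begin{equation}\label{eq:fail}
 \p(G^\mu(Z)>r)>c_0\beta,\qquad\text{where }\beta=\E\min(G^\mu(Z)/r,1).
\end{equation}
After halving $c_0$, we may take $r$ to be an integer.

We may also assume that $\mu=\frac1m\sum_{l=1}^m\delta_{a_l}$. Indeed, let
$\mu_m$ be the empirical measures of an i.i.d.\ sample from $\mu$. By the law of
large numbers and Fubini's theorem, for almost every sample we have
$G^{\mu_m}\to G^\mu$ in $[0,\infty]$, $\nu$-almost everywhere. By Fatou's lemma
and bounded convergence, \eqref{eq:fail} then holds for $\mu_m$ when $m$ is
large. Note that $\beta\ge1/(4r)$.

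Since $Z$ is not constant, there are $\rho,\gamma\in(0,1)$ such that
$\p(|Z-a|\ge2\rho)\ge\gamma$ for all $a\in\C$. Partition $\overline D(0,2)$
into $J$ sets of diameter at most $\rho$. For each of these sets $\Omega$ put
\[
 G_\Omega(x)=\frac1m\sum_{l:\,a_l\in\Omega}\log\frac4{|x-a_l|},\qquad|x|\le1 .
\]
These functions are non-negative and add up to $G^\mu$. So we can choose
$\Omega$ such that
\[
 \p(G_\Omega(Z)>r/J)\ge c_0\beta/J .
\]
By the choice of $\rho$, we also have
$\p(G_\Omega(Z)\le\log(4/\rho))\ge\gamma$. Put
\[
 T=\Big\lceil\frac1{8J\beta}\Big\rceil\le r,\qquad
 S=\frac1r\sum_{j=1}^TG_\Omega(Z_j).
\]
We claim that for large $r$,
\begin{equation}\label{eq:spread}
 \p\Big(S>\frac1J\Big)\ge1-e^{-c_0/(8J^2)},\qquad
 \p\Big(S\le\frac1{2J}\Big)\ge\min\Big(\gamma,\frac12\Big).
\end{equation}
The first bound holds because a single term exceeding $r/J$ is enough. If
$T=1$, the second bound holds as soon as $r\ge2J\log(4/\rho)$. If $T\ge2$, then
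$T\le1/(4J\beta)$, and by Markov's inequality
\[
 \p\big(S>\tfrac1{2J}\big)\le2J\,\E\min(S,1)\le2JT\beta\le\tfrac12 .
\]

Now apply Lemma~\ref{L:cycle} with $\ell=rm$, $h=1$ and $Q_e=1$, so that
$n=\ell^2$. As weights take the numbers $(Z_j-a_l)/4$ with $j\le T$ and
$a_l\in\Omega$. There are at most $\ell$ of them, and we let the remaining
weights be equal to $1$. The matrix $X_n=\sum_ew_eE_e$ is $Z$-patterned, its
coefficients have modulus at most $1$, and
\[
 d(X_n)\le m\ell^3=n^2/r .
\]
All eigenvalues of $X_n/\sqrt n$ have modulus $e^{-S}$, so
$\int\min(|z|,1)\,dL_n=e^{-S}$.

We carry out this construction along a sequence $r\to\infty$ for which the sizes
$n$ increase, and we put $X_n=0$ for all other $n$. The resulting sequence
satisfies the assumptions in \ref{c:d}. The constants $c_0$, $J$ and $\gamma$ in
\eqref{eq:spread} do not depend on $r$. By Lemma~\ref{L:red}, the ESD of
$(X_n)$ does not concentrate.
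\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} R.~Adamczak and D.~Chafa\"{\i}.
Circular law for random matrices with unconditional log-concave distribution.
\emph{Commun. Contemp. Math.} 17 (2015). arXiv:1303.5838.

\bibitem{AK} J.~Alt and T.~Kr\"uger.
Inhomogeneous circular law for correlated matrices.
\emph{J. Funct. Anal.} 281 (2021). arXiv:2005.13533.

\bibitem{Ber} B.~Berndtsson.
A Brunn--Minkowski type inequality for Fano manifolds and some uniqueness
theorems in K\"ahler geometry. \emph{Invent. Math.} 200 (2015), 149--200.

\bibitem{Bob} S.~G.~Bobkov.
Isoperimetric and analytic inequalities for log-concave probability measures.
\emph{Ann. Probab.} 27 (1999), 1903--1921.

\bibitem{BC} C.~Bordenave and D.~Chafa\"{\i}.
Around the circular law. \emph{Probab. Surv.} 9 (2012), 1--89.

\bibitem{BHS} A.~Bose, R.~S.~Hazra and K.~Saha.
Patterned random matrices and method of moments.
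In \emph{Proceedings of the International Congress of Mathematicians},
Hyderabad, 2010, Vol.~IV.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CW} A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies
in $\R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{CKMYZ} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan and P.~Zhong.
Brown measures and spectral convergence for arbitrary GUE polynomials.
Preprint, 2026. arXiv:2611.12785.

\bibitem{Dem} J.-P.~Demailly.
\emph{Complex Analytic and Differential Geometry}. Institut Fourier, 2012.

\bibitem{Fel} W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, Vol.~II,
2nd ed. Wiley, 1971.

\bibitem{GZ} A.~Guionnet and O.~Zeitouni.
Concentration of the spectral measure for large matrices.
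\emph{Electron. Commun. Probab.} 5 (2000), 119--136.

\bibitem{Han} Y.~Han.
The circular law for non-Hermitian random band matrices: optimal bandwidth,
periodic profile and discrete law. Preprint, 2026. arXiv:2609.01295.

\bibitem{HS} Y.~Han and Z.~Song.
A new second-moment method for spectral measures of inhomogeneous non-Hermitian
random matrices. Preprint, 2026. arXiv:2611.25547.

\bibitem{KLS} R.~Kannan, L.~Lov\'asz and M.~Simonovits.
Isoperimetric problems for convex bodies and a localization lemma.
\emph{Discrete Comput. Geom.} 13 (1995), 541--559.

\bibitem{KZ} T.~Kemp and D.~Zimmermann.
Random matrices with log-range correlations, and log-Sobolev inequalities.
\emph{Ann. Math. Blaise Pascal} 27 (2020).

\bibitem{Kl17} B.~Klartag.
Needle decompositions in Riemannian geometry.
\emph{Mem. Amer. Math. Soc.} 249 (2017). arXiv:1408.6322.

\bibitem{Kl23} B.~Klartag.
Logarithmic bounds for isoperimetry and slices of convex sets.
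\emph{Ars Inven. Anal.} (2023).

\bibitem{NSV1} F.~Nazarov, M.~Sodin and A.~Volberg.
The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for
volumes of sublevel sets of polynomials, and distribution of zeroes of random
analytic functions. arXiv:math/0108212.

\bibitem{NSV2} F.~Nazarov, M.~Sodin and A.~Volberg.
Local dimension-free estimates for volumes of sublevel sets of analytic
functions. \emph{Israel J. Math.} 133 (2003). arXiv:math/0108213.

\bibitem{NO} H.~Nguyen and S.~O'Rourke.
On the concentration of random multilinear forms and the universality of random
block matrices. \emph{Probab. Theory Related Fields} 162 (2015).
arXiv:1309.4815.

\bibitem{Pol} B.~Polaczyk.
Concentration of the empirical spectral distribution of random matrices with
dependent entries. arXiv:1809.05393.

\bibitem{Ran} T.~Ransford.
\emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

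\bibitem{Sni} P.~\'Sniady.
Random regularization of Brown spectral measure.
\emph{J. Funct. Anal.} 193 (2002), 291--313.

\bibitem{TV} T.~Tao and V.~Vu.
Random matrices: universality of ESDs and the circular law. With an appendix by
M.~Krishnapur. \emph{Ann. Probab.} 38 (2010), 2023--2065.

\end{thebibliography}

\end{document}
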